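\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Phase Transition for Measurements\\ from Group Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Convex recovery of a fixed signal from Gaussian measurements has a sharp threshold. We ask which unitary projective representations of finite groups reproduce this threshold when the measurement vectors are drawn independently and uniformly from the orbit of one complex Gaussian vector. For every irreducible representation of degree $n$ and every orthonormal sparsity basis, we prove that basis pursuit succeeds above the complex Donoho--Tanner curve and fails below it, up to $o(n)$ measurements. For a representation whose constituents have degrees $d_1\le d_2\le\cdots$ and multiplicities $\mu_i$, the threshold for stable recovery is the Gaussian one for every convex cone, again up to $o(n)$, if $\max_i\mu_i/d_i$ and $\max_i(\log i)/d_i$ tend to zero. Conversely, the first quantity has to tend to zero and the second has to stay bounded.
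\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\C^n$ is sparse, or has some other structure that is promoted by a convex function $f$, and that we observe
\[
y=\Phi x+e
\]
with a matrix $\Phi\in\C^{m\times n}$ and noise $e$. Let $K$ be the closure of the cone generated by $\{h\mid f(x+h)\le f(x)\}$. Recovery is governed by
\[
\sigma(\Phi,K)=\inf\{\|\Phi h\|\mid h\in K,\ \|h\|=1\}.
\]
If $\sigma(\Phi,K)>0$, then $x$ is the only minimizer of $f$ on $x+\ker\Phi$. The worst ratio of error to noise for the program $\min\{\|\Phi x'-y\|\mid f(x')\le f(x)\}$ lies between $1/\sigma(\Phi,K)$ and $2/\sigma(\Phi,K)$. For Gaussian matrices, failure turns into success at the \emph{statistical dimension} of $K$ \cite{almt}. We count complex dimensions, so for us this is
\[
\sd(K)=\E\|\Pi_Kz\|^2=n-\E\dist^2(z,K),
\]
half of the real statistical dimension. Here $\Pi_K$ is the metric projection, and $z$ is standard complex Gaussian with $\E zz^*=I$.

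F\"uhr and Gilles \cite{fg} introduced measurements from the orbit of a random vector under a finite group, extending the partial random circulant matrices studied in \cite{kmr}. They proved the restricted isometry property of order $s$ with about $C_{\Omega,\pi}\,s\log^2s\log^2n$ rows, where $C_{\Omega,\pi}$ depends on the sampling set and on the realization of the representation. Random sampling removes the dependence on the realization, at the price of further logarithms \cite{gf}. The question behind both papers is which representations measure well, and how well. Their bounds exceed $n$ when $s$ is proportional to $n$. For a fixed signal, we determine the exact threshold in this regime.

That the Gaussian threshold is universal was observed empirically by Donoho and Tanner \cite{dt}. It has been proved for matrices with independent entries \cite{blm,ot}. Independent subexponential rows and separable penalties are treated in \cite{ash}. Strongly convex regression with randomly signed structured matrices is treated in \cite{dsl}. The recent criterion \cite{proj} for basis pursuit covers, among other designs, subsampled Fourier and Hadamard transforms. We know of no earlier result of this kind for general group orbits. Their rows are strongly dependent, because each row determines the orbit. The rows become independent once the generating vector is fixed, but then they can have heavy tails. For time-frequency shifts, one marginal of variance about $1$ has size about $\sqrt n$ with probability $n^{-2}$.

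We now fix the notation. Let $\pi$ be a unitary projective representation of a finite group $G$ on $\C^n$. There is a unitary identification
\[
\C^n\cong\bigoplus_{i=1}^R\C^{d_i\times\mu_i},\qquad \pi(g)(X_i)_i=(\tau_i(g)X_i)_i,
\]
where the $\tau_i$ are inequivalent irreducible projective representations with the multiplier of $\pi$, and $d_1\le\dots\le d_R$. We write $\E_g$ and $\Prob_g$ for the uniform distribution on $G$. By Schur's relations, the functions $\sqrt{d_i}\,\tau_i(\cdot)_{kl}$ are orthonormal in $L^2(G)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\lesssim$ hides an absolute constant.

\begin{definition}\label{def:phi}
Let $\xi\in\C^n$ be standard complex Gaussian. Let $\omega_1,\omega_2,\ldots$ be uniform on $G$, independent of each other and of $\xi$. Set
\[
\Phi=\frac1{\sqrt m}\big(\pi(\omega_1)\xi\mid\cdots\mid\pi(\omega_m)\xi\big)^*\in\C^{m\times n},
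\qquad
\kappa_\pi=\max_i\frac{\mu_i}{d_i},\qquad
\kappa_\pi^*=\max_i\frac{\mu_i+\log i}{d_i}.
\]
\end{definition}

Theorem \ref{th:main} gives the Gaussian threshold for all cones when $\kappa_\pi^*$ is small. In Section \ref{sect:irr} we sharpen its negative part for irreducible representations and obtain the phase transition of basis pursuit, Theorem \ref{th:bp}. Section \ref{sect:const} shows that the hypothesis is nearly necessary.

\section{The phase transition}\label{sect:main}

Neither constant in Definition \ref{def:phi} depends on the realization of $\pi$ or involves the order of $G$. Both are at least $1/n$, with equality for irreducible $\pi$.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there is $c>0$ with the following property. Let $\Phi$ be as in Definition \ref{def:phi} with $\kappa_\pi^*\le c$ and $1\le m\le2n$. Let $K\ne\{0\}$ be a deterministic closed convex cone in $\C^n$.
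\begin{itemize}
\item[(a)] If $m\ge\sd(K)+\eps n$, then $\sigma(\Phi,K)\ge c$ with probability at least $1-\eps$.
\item[(b)] If $m\le\sd(K)-\eps n$, then $\sigma(\Phi,K)\le\eps$ with probability at least $1-\eps$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The plan is to fix $\xi$ and add the rows one at a time, while following a conic version of the trace of the resolvent. Put $a=a(g)=\pi(g)\xi/\sqrt n$. Three quantities that depend on $\xi$ control this process. The first two are
\[
\Sigma=n\,\E_g\,aa^*,\qquad
u(T)=\sup_{\|x\|\le\sqrt n}\E_g\,|a^*x|^2\one_{|a^*x|>T}.
\]
The third is the least $q\ge1$ such that
\begin{equation}\label{eq:q}
\E_g\Big|a^*Ha-\frac{\tr H}{n}\Big|^2+\E_g|a^THa|^2\le\frac{q}{n^2}\|H\|_F^2
\qquad\text{for all }H\in\C^{n\times n}.
\end{equation}
Uniformity in $x$ and $H$ is needed, since those that occur later depend on $\xi$. Let $\Xi_i\in\C^{d_i\times\mu_i}$ be the blocks of $\xi$. They are independent standard Gaussian matrices.

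\begin{lemma}\label{lem:cov}
The probability that $\|\Sigma-I\|>(\kappa_\pi^*)^{1/4}$ tends to $0$ with $\kappa_\pi^*$.
\end{lemma}
\begin{IEEEproof}
For $x=(X_i)_i$, Schur's relations give
\begin{equation}\label{eq:cov}
x^*\Sigma x=\sum_i d_i^{-1}\|\Xi_iX_i^*\|_F^2.
\end{equation}
Hence $\|\Sigma-I\|=\max_i\|d_i^{-1}\Xi_i^*\Xi_i-I\|$. By Bernstein's inequality and a $1/4$-net, the $i$th norm exceeds $t\in(0,1]$ with probability at most $2\exp(5\mu_i-c_0t^2d_i)$, with $c_0>0$ absolute. For $t=(\kappa_\pi^*)^{1/4}$ we have $t^2d_i\ge(\kappa_\pi^*)^{-1/2}(\mu_i+\log i)$. Now sum over $i$.
\end{IEEEproof}

\begin{lemma}\label{lem:q}
If $\kappa_\pi\le1$, then $\E\sqrt q\lesssim\kappa_\pi^{1/4}\sqrt n$. If $\pi$ is irreducible and $n\ge2$, then $\E\sqrt q\lesssim\log n$.
\end{lemma}
\begin{IEEEproof}
The expressions in \eqref{eq:q} are linear in the centered matrices $\xi\xi^*-I$ and $\xi\xi^T$. We subtract the same matrices formed from an independent copy $\xi'$, and substitute $\zeta,\zeta'=(\xi\pm\xi')/\sqrt2$. By Jensen's inequality, it suffices to bound $\E\|\mathcal T\|$ for
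\[
\mathcal T\colon(\C^{n\times n},\|\cdot\|_F)\to L^2(G),\qquad
(\mathcal TH)(g)=(\pi'(g)\zeta')^*H\pi(g)\zeta,
\]
where $\pi'\in\{\pi,\overline\pi\}$ and $\zeta,\zeta'$ are independent standard Gaussian vectors.

Put $\chi(g,h)=\tr\pi(h)^*\pi(g)$ and $Z(g,h)=\zeta^*\pi(h)^*\pi(g)\zeta-\chi(g,h)$. Define $\chi',Z'$ in the same way from $\pi',\zeta'$. Then $\mathcal T\mathcal T^*$ has the kernel $(\chi+Z)\overline{(\chi'+Z')}$. Let
\[
\gamma=\E_g|\tr\pi(g)|^2=\sum_i\mu_i^2\in[1,\kappa_\pi n].
\]
The kernel $\chi\overline{\chi'}$ has operator norm at most $\gamma$ by Schur's test. Each of the two mixed kernels has expected squared Hilbert--Schmidt norm $\gamma n$.

For the Hermitian kernel $Z\overline{Z'}$ we bound the trace of the fourth power. Let $g_1,\dots,g_4$ be independent and uniform, $g_5=g_1$, and $U_l=\pi(g_{l+1})^*\pi(g_l)$. By Wick's formula, $\E_\zeta\prod_{l=1}^4Z(g_l,g_{l+1})$ is a sum of products of traces, indexed by the nine derangements of four letters. Its modulus is at most $6n+n\sum_{l=2}^4|\tr U_1U_l|$. Each $U_1U_l$ is a phase times the value of $\pi$ at a uniform element, so this bound has second moment $\lesssim n^2\gamma$. The same holds for $Z'$. By Cauchy--Schwarz, the expected trace is $\lesssim n^2\gamma$. Altogether,
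\[
\E\|\mathcal T\|^2\lesssim\gamma+\sqrt{\gamma n}+\gamma^{1/4}\sqrt n\lesssim\sqrt{\kappa_\pi}\,n.
\]

For irreducible $\pi$ we apply the noncommutative Khintchine inequality twice. It states that
\[
\E\Big\|\sum_k\zeta_kT_k\Big\|\lesssim\sqrt{\log N}\,\max\Big\{\Big\|\sum_kT_k^*T_k\Big\|,\Big\|\sum_kT_kT_k^*\Big\|\Big\}^{1/2}
\]
for matrices with at most $N\ge2$ rows and columns \cite[Theorem 4.1.1]{tropp}. Our operators take values in the span of the products of entries of $\pi$ and $\overline{\pi'}$, so we may take $N=n^4$. Write $\mathcal T=\sum_k\zeta_kT_k$. Then $\sum_k\|T_kH\|^2=\|H\|_F^2\|\zeta'\|^2/n$. Moreover, $\|\sum_kT_kT_k^*\|^{1/2}$ is the norm of the row $(T_1,\dots,T_n)=\sum_l\overline{\zeta_l'}\,T_l'$, where
\[
T_l'(H_1,\dots,H_n)(g)=(\pi'(g)e_l)^*\sum_kH_k\pi(g)e_k.
\]
Schur's relations give $\sum_lT_l'^*T_l'=I/n$, and $\sum_lT_l'T_l'^*$ has the kernel $\chi\overline{\chi'}$, of norm at most $1$. Thus $\E\|\mathcal T\|\lesssim\log n$.
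\end{IEEEproof}

The central step is a bound on $u(T)$ that is free of $n$ and $|G|$. It comes from an estimate for barycenters of the orbit. The idea is that a large barycenter would allow us to describe part of $\xi$ with too few bits. The proof combines Maurey's empirical method with mutual information bounds in the spirit of \cite{rz,aav}. Set
\[
\beta(S)=\max\big\{\|\E_g\,\nu(g)\pi(g)\xi\|\ \big|\ \nu\ge0,\ \E_g\nu=1,\ \E_g\nu^2\le S^2\big\}.
\]

\begin{lemma}\label{lem:bary}
If $S\ge2$, $0<\delta\le1/2$ and $\kappa_\pi^*\le\delta^6$, then
\[
\E\,\beta(S)^2\one_{\|\Sigma\|\le2}\lesssim\delta^2S^2+\delta^{-4}\log^2(S/\delta).
\]
\end{lemma}
\begin{IEEEproof}
Choose a maximizer $\nu$ as a measurable function of $\xi$, and put $F_i=\E_g\nu(g)\tau_i(g)$. Then $\beta(S)^2=\sum_i\|F_i\Xi_i\|_F^2$ and $\|F_i\|\le1$. For $j\ge0$, let $F_{ij}$ be the part of the singular value decomposition of $F_i$ with singular values in $(2^{-j-1},2^{-j}]$. Let $r_{ij}$ be its rank, and put $N_j=\sum_ir_{ij}d_i$. Bessel's inequality gives
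\begin{equation}\label{eq:bessel}
\sum_id_i\|F_i\|_F^2\le S^2,\qquad\sum_{j\ge0}4^{-j}N_j\le4S^2.
\end{equation}

\emph{Step 1: quantization.} For $l\le j$, approximate $F_{il}$ in operator norm to within $2^{l-2j}$ by a point of a fixed net of the matrices of rank at most $r_{il}$ and norm at most $2^{-l}$. Such matrices have the form $2^{-l}UV^*$ with $d_i\times r_{il}$ contractions $U,V$. The volumetric bound therefore provides a net of log-cardinality $\lesssim(1+j-l)r_{il}d_i$.

Let $W_j$ record the ranks and net points used at the stages $0,\dots,j$, and let $W_j$ be constant for $j<0$. For $j\ge0$, the variable $W_j$ determines $W_{j-1}$, and it determines every $F_i$ to within $3\cdot2^{-j}$. Since $\log i\le d_i$, the list of pairs $(i,r_{il})$ with $r_{il}>0$ has a prefix code of length $\lesssim1+N_l$. So the Shannon entropy satisfies $\Ent(W_j)\lesssim\sum_{l=0}^j(1+j-l)^2(1+\E N_l)$, and \eqref{eq:bessel} yields
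\begin{equation}\label{eq:entropy}
\sum_{j\ge0}4^{-j}\Ent(W_j)\lesssim S^2.
\end{equation}

\emph{Step 2: sampling.} Given $\xi$, let $\omega\in G$ have density $\nu$. The mutual information $\Inf(\omega;W_j)$ is nondecreasing in $j$. It is at most $\Inf(\omega;\xi)\le\E\,\E_g\nu\log\nu\le2\log S$.

Put $k=\lceil\log_2(S/\delta^2)\rceil$ and $t_j=\lceil\delta^{-4}4^j\rceil$. Given $\xi$, let $Y_j$ consist of $t_j$ independent points of $G$ with density $\E[\nu\mid W_{j+k}]$. These points are independent given $W_{j+k}$, and each has the same joint law with $W_{j+k}$ as $\omega$. By the chain rule,
\begin{align*}
\Inf(\xi;Y_j)=\Inf(W_{j+k};Y_j)
&\le\Ent(W_{j-k})+\Inf(W_{j+k};Y_j\mid W_{j-k})\\
&\le\Ent(W_{j-k})+t_j\big(\Inf(\omega;W_{j+k})-\Inf(\omega;W_{j-k})\big).
\end{align*}
The differences in parentheses telescope, and their sum over $j$ is at most $4k\log S$. With \eqref{eq:entropy} we obtain
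\begin{equation}\label{eq:info}
\sum_{j\ge0}4^{-j}\Inf(\xi;Y_j)\lesssim4^{-k}S^2+\delta^{-4}k\log S\lesssim\delta^{-4}\log^2(S/\delta).
\end{equation}

Let $M_{ij}$ be the average of $\tau_i$ over $Y_j$. Its conditional mean given $\xi$ is $\E[F_i\mid W_{j+k}]$, which is within $6\cdot2^{-j-k}\le6\delta^22^{-j}$ of $F_i$. Since $\tau_i$ is unitary,
\begin{equation}\label{eq:noise}
\E\big[(M_{ij}-F_i)(M_{ij}-F_i)^*\mid\xi\big]\preceq(36\delta^44^{-j}+t_j^{-1})I\preceq37\delta^44^{-j}I.
\end{equation}
Let $P_{ij}$ be the projection onto the $\lceil\delta^2d_i\rceil$ leading right singular vectors of $M_{ij}$. It is a function of $Y_j$, and $\|M_{ij}(I-P_{ij})\|^2\le\|M_{ij}\|_F^2/(\delta^2d_i)$.

\emph{Step 3: the samples locate the singular vectors.} If $\|\Sigma\|\le2$, then \eqref{eq:cov} gives $\|\Xi_i\|^2\le2d_i$ and $\|\Xi_i\|_F^2\le2\delta^6d_i^2$. Retain the $\lfloor\delta^4d_i\rfloor$ largest singular values of $F_i$. The squares of the others are at most $\|F_i\|_F^2/(\delta^4d_i)$, so by \eqref{eq:bessel} they contribute at most $2\delta^2S^2$ to $\beta(S)^2$.

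Let the $r_{ij}'\le r_{ij}$ columns of $U_{ij}$ and $V_{ij}$ be the retained left and right singular vectors of $F_{ij}$. On the event $\|\Sigma\|\le2$ we then have
\begin{equation}\label{eq:split}
\beta(S)^2\le2\delta^2S^2+\sum_{i,j}4^{-j}\Big(4d_i\|V_{ij}^*(I-P_{ij})\|_F^2+2\|V_{ij}^*P_{ij}\Xi_i\|_F^2\Big).
\end{equation}
The matrix $U_{ij}^*F_i$ is $V_{ij}^*$ with its rows multiplied by numbers larger than $2^{-j-1}$. Hence
\[
\|V_{ij}^*(I-P_{ij})\|_F\le2^{j+1}\Big(\|U_{ij}^*(F_i-M_{ij})\|_F+\sqrt{r_{ij}'}\,\|M_{ij}(I-P_{ij})\|\Big),
\]
and \eqref{eq:noise} gives
\[
4^{-j}d_i\,\E\big[\|V_{ij}^*(I-P_{ij})\|_F^2\mid\xi\big]\lesssim\delta^24^{-j}r_{ij}'d_i+\delta^{-2}r_{ij}'\|F_i\|_F^2.
\]
By \eqref{eq:bessel} and $\sum_jr_{ij}'\le\delta^4d_i$, the sum of the right side over $i$ and $j$ is $\lesssim\delta^2S^2$.

\emph{Step 4: the samples cannot locate $\xi$.} For deterministic projections $P_i$ of rank $\lceil\delta^2d_i\rceil$, let $h_{ir}$ be the maximum of $\|V^*P_i\Xi_i\|_F$ over all $V$ with $r$ orthonormal columns, and let $h_{i0}=0$. This is a $1$-Lipschitz function of $\Xi_i$, with mean at most $\sqrt r\,\E\|P_i\Xi_i\|\lesssim\delta\sqrt{rd_i}$. Gaussian concentration gives $\E\exp(h_{ir}^2/4)\le2\exp(C_1\delta^2rd_i)$ with $C_1$ absolute. Put
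\[
\Psi=\sum_i\max_{0\le r\le d_i}\big(h_{ir}^2-4(C_1+2)\delta^2rd_i\big).
\]
The blocks are independent and $\delta^2d_i\ge1+\log i$. Thus
\[
\E e^{\Psi/4}\le\prod_i\Big(1+2\sum_{r\ge1}e^{-2r(1+\log i)}\Big)\lesssim1.
\]
The Donsker--Varadhan inequality states that $\E\varphi(\xi,Y)\le\Inf(\xi;Y)+\log\E e^{\varphi(\xi,Y')}$, where $Y'$ is a copy of $Y$ independent of $\xi$. We apply it to $\Psi/4$ with $P_i=P_{ij}$ and obtain
\[
\E\sum_i\|V_{ij}^*P_{ij}\Xi_i\|_F^2\lesssim\delta^2\E N_j+\Inf(\xi;Y_j)+1.
\]
Insert this into \eqref{eq:split}, and use \eqref{eq:bessel} and \eqref{eq:info}.
\end{IEEEproof}

\begin{lemma}\label{lem:ui}
If $T\ge16$ and $\kappa_\pi^*\le T^{-3/2}$, then $\E\,u(2T)\one_{\|\Sigma\|\le2}\lesssim T^{-1/4}$.
\end{lemma}
\begin{IEEEproof}
Suppose $\|\Sigma\|\le2$ and $\|x\|\le\sqrt n$. Put $v=\re a^*x$ and $\phi=v\one_{v>T}$. Then $\E_gv^2\le2$ and $\E_g\phi\le2/T$. For a suitable $b\in[0,1]$, the function $\nu=T\phi/2+b$ is therefore a density with $\E_g\nu^2\le T^2$. It follows that
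\[
\beta(T)\ge\E_g\nu v\ge\tfrac T2\,\E_g\phi^2-2.
\]
Applying this to $\pm x$ and $\pm\mathrm ix$ gives $u(2T)\le16(\beta(T)+2)/T$. Now use Lemma \ref{lem:bary} with $S=T$ and $\delta=T^{-1/4}$.
\end{IEEEproof}

We can now fix $\xi$. If the theorem were false for some $\eps$, there would be a sequence of counterexamples with $c\to0$, all violating (a) or all violating (b). From here on, $o(1)$ refers to this sequence, along which $\kappa_\pi^*\to0$ and $n\to\infty$.

Choose $T_0=T_0(\eps)$ large. By Lemmata \ref{lem:cov}, \ref{lem:q}, \ref{lem:ui} and Markov's inequality, the following event eventually has probability at least $1-\eps/2$: we have $\|\Sigma-I\|\le(\kappa_\pi^*)^{1/4}$ and $q\le\kappa_\pi^{1/4}n$, and $u(2T)\le T^{-1/8}$ for all powers of two $T\in[T_0,(\kappa_\pi^*)^{-2/3}]$. So we can select \emph{deterministic} vectors $\xi$ with
\begin{equation}\label{eq:regular}
\|\Sigma-I\|=o(1),\qquad q=o(n),\qquad\lim_{T\to\infty}\limsup u(T)=0,
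\end{equation}
for which the violation still has probability at least $\eps/2$ over the $\omega_l$. We show that this is impossible.

Note that $\|a\|^2=\tr\Sigma/n=1+o(1)$. Taking $H=xx^*$ in \eqref{eq:q} gives
\begin{equation}\label{eq:four}
\E_g|a^*x|^4\le4q\|x\|^4/n^2.
\end{equation}
For a positive definite matrix $Q$ define
\[
\Lambda_Q(z)=\max_{x\in K}\,(2\re z^*x-x^*Qx),\qquad D(Q)=\frac1n\E_z\Lambda_Q(z),
\]
where $z$ is standard Gaussian and independent of everything else. Then $D(\ell I)=\sd(K)/(\ell n)$. Let $x_Q(z)$ be the maximizer. The function $\Lambda_Q$ is convex with real gradient $2x_Q$, and $\Lambda_Q=\re z^*x_Q=x_Q^*Qx_Q$. If $Q\succeq\ell I$, then $x_Q$ is $\ell^{-1}$-Lipschitz, and $x_Q(0)=0$.

In the next two lemmata $\ell_*>0$ is fixed. The error terms may depend on $\ell_*$, but are uniform in $K$, $Q$ and $\lambda$.

\begin{lemma}\label{lem:step}
If $Q\succeq\ell_*I$, then $\Delta=\Lambda_Q(z)-\Lambda_{Q+aa^*}(z)$ satisfies
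\[
\E_{g,z}\Delta=\frac{\E_z\|x_Q\|^2}{n(1+D(Q))}+o(1),\qquad\E_{g,z}\Delta^2=o(n).
\]
\end{lemma}
\begin{IEEEproof}
We drop the index $Q$ and put $D=D(Q)$. The real derivative $J(z)$ of $x$ exists almost everywhere and is symmetric. Write $Jv=H_1v+\overline{H_2v}$ with complex matrices $H_1,H_2$. Both have norm at most $1/\ell_*$, the matrix $H_1$ is Hermitian, and $\tr H_1$ is half the real trace of $J$. Gaussian integration by parts and the second order Stein formula \cite{bz} give
\[
\E\tr H_1=\E\Lambda=nD,\qquad
\E(\Lambda-\tr H_1)^2=\tfrac12\E\|x\|^2+\tfrac14\E\tr_{\mathbb R}J^2=O(n).
\]
By Poincar\'e's inequality, $\operatorname{Var}\Lambda\le2\E\|x\|^2=O(n)$. Hence $\operatorname{Var}\tr H_1=O(n)$. Together with \eqref{eq:q}, this shows that
\[
w(z,a)=|a^*H_1(z)a-D|+|a^TH_2(z)a|
\]
satisfies $\E w^2=O(q/n)=o(1)$.

For $t\in\C$ put $v=a^*x(z)$ and $\mathcal R(t)=\Lambda(z-ta)-\Lambda(z)+2\re(\bar tv)-D|t|^2$. Taylor's formula gives, almost surely,
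\[
|\mathcal R(t)|\le2|t|^2\int_0^1w(z-rta,a)\,\mathrm dr.
\]
The density of $z-h$ with respect to the law of $z$ has $L^2$ norm $e^{\|h\|^2}$. By Cauchy--Schwarz, $\E|\mathcal R(t)|=o(1)$ for each fixed $t$. On $|t|\le2T$ the function $\mathcal R$ is $O(T)$-Lipschitz, so a finite net gives $\E\sup_{|t|\le2T}|\mathcal R(t)|=o(1)$ for each fixed $T$.

Since $-|a^*x|^2=\min_t(|t|^2-2\re\bar ta^*x)$, the minimax theorem gives $\Lambda_{Q+aa^*}(z)=\min_t(\Lambda(z-ta)+|t|^2)$. That is,
\[
\Delta=\max_t\big(2\re(\bar tv)-(1+D)|t|^2-\mathcal R(t)\big).
\]
By convexity, $D|t|^2+\mathcal R(t)\ge0$. Hence $0\le\Delta\le|v|^2$, and the maximum is attained in $|t|\le2|v|$. Therefore
\[
\Big|\Delta-\frac{|v|^2}{1+D}\Big|\le\sup_{|t|\le2T}|\mathcal R(t)|+|v|^2\one_{|v|>T}.
\]
As $\|x\|\le\|z\|/\ell_*$, splitting at $\|z\|=2\sqrt n$ bounds the mean of the last term by $4\ell_*^{-2}u(\ell_*T/2)+o(1)$. Also $\E|v|^2=\E\|x\|^2/n+o(1)$. The first claim follows from \eqref{eq:regular} by letting $T\to\infty$. The second follows from $\Delta\le|v|^2$ and \eqref{eq:four}.
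\end{IEEEproof}

Let $a_l=a(\omega_l)$, and let $A_k$ have the rows $a_1^*,\dots,a_k^*$, so that $\Phi=\sqrt{n/m}\,A_m$. For $K=\C^n$, the next lemma is the Marchenko--Pastur equation, whose derivation from concentration of quadratic forms is classical \cite{baizhou}. Moving a barrier so as to keep a potential constant is an idea of \cite{bss,sv}.

\begin{lemma}\label{lem:mp}
Let $k\le2n$ and $\lambda>0$, and suppose that
\begin{equation}\label{eq:ell}
\ell=\frac{\sd(K)}{n\lambda}-\frac{k}{n(1+\lambda)}
\end{equation}
is at least $\ell_*$. Then $\E|D(\ell I+A_k^*A_k)-\lambda|=o(1)$.
\end{lemma}
\begin{IEEEproof}
Put $h=1/(n(1+\lambda))$, $Q_j=(\ell+(k-j)h)I+A_j^*A_j$ and $D_j=D(Q_j)$. Then $D_0=\lambda$. For $j<k$ we have $Q_{j+1}=Q_j'+a_{j+1}a_{j+1}^*$, where $Q_j'=Q_j-hI\succeq\ell_*I$. Optimality of the two maximizers gives
\[
h\|x_{Q_j}\|^2\le\Lambda_{Q_j'}-\Lambda_{Q_j}\le h\|x_{Q_j'}\|^2,\qquad
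x_{Q_j}(z)=x_{Q_j'}\big(z-hx_{Q_j}(z)\big).
\]
With $b_j=\E_z\|x_{Q_j'}\|^2/n\le\ell_*^{-2}$, it follows that $n(D(Q_j')-D_j)=b_j/(1+\lambda)+O(1/n)$. Lemma \ref{lem:step} now yields
\[
n\,\E[D_{j+1}-D_j\mid A_j]=b_j\Big(\frac1{1+\lambda}-\frac1{1+D_j}\Big)+o(1),\qquad
\operatorname{Var}(D_{j+1}\mid A_j)=o(1/n).
\]
So the martingale part of $D_j$ is $o(1)$ in $L^2$, and
\[
\E|D_j-\lambda|\le\frac1{n\ell_*^2}\sum_{l<j}\E|D_l-\lambda|+o(1).
\]
The claim follows from Gronwall's inequality.
\end{IEEEproof}

\emph{Proof of (a).} Fix a small $\ell>0$, let $k=\lceil\sd(K)\rceil$, and choose $\lambda>0$ that solves \eqref{eq:ell}. Then $\ell\le\lambda^{-1}-(1+\lambda)^{-1}\le\lambda^{-2}$. Put $Q=\ell I+A_k^*A_k$ and
\[
E=\{0\}\cup\{x\in K\mid\|x\|=1,\ \|A_kx\|^2\le\ell\}.
\]
Every $x\in E$ satisfies $(\re z^*x)_+^2\le2\ell\Lambda_Q(z)$. By Lemma \ref{lem:mp}, with probability $1-o(1)$,
\begin{equation}\label{eq:width}
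\E_z\sup_{x\in E}\re z^*x\le\sqrt{2\ell nD(Q)}\le2\ell^{1/4}\sqrt n.
\end{equation}

Condition on such an $A_k$. Let $A'$ consist of the other $m-k\ge\eps n-1$ rows of $A_m$. We treat $E$ by Mendelson's small-ball method \cite{mendelson}. By \eqref{eq:regular} there is a fixed $T$ such that eventually $u(T)\le1/4$ and $\Sigma\succeq\frac34I$. With $\theta=1/(2T)$, this gives $\E_g|a^*x|\ge\theta\|x\|/\sqrt n$ for all $x$. Put $B=A'^*A'$. Gaussian symmetrization and the Sudakov--Fernique inequality give
\[
\E\sup_{x\in E}\big(\E\|A'x\|_1-\|A'x\|_1\big)\lesssim\E\sup_{x\in E}\re z^*B^{1/2}x.
\]
Split the spectrum of $B$ at $\ell^{-1/4}$. By \eqref{eq:width} and Sudakov--Fernique, the lower part contributes at most $2\ell^{1/8}\sqrt n$. The upper part has trace at most $\ell^{1/4}\|B\|_F^2$, and $\E\|B\|_F^2=\sum_{l,l'}\E|a_l^*a_{l'}|^2\lesssim n$. So it also contributes $\lesssim\ell^{1/8}\sqrt n$.

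By Markov's inequality, outside an event of probability $\lesssim\ell^{1/8}/(\eps\theta)$, every unit vector $x\in E$ satisfies $\|A'x\|_1\ge\eps\theta\sqrt n/2$, and hence $\|A'x\|\ge\eps\theta/3$. In that case
\[
\sigma(\Phi,K)\ge2^{-1/2}\min\{\sqrt\ell,\eps\theta/3\},
\]
which eventually exceeds $c$. For small $\ell$, this contradicts the choice of $\xi$.

\emph{Proof of (b).} Let $k=\lfloor\sd(K)-\eps n/2\rfloor$. Then $k\ge\eps n/2$, and eventually $k-m\ge\eps n/4$. Fix a large $\lambda$ and define $\ell\ge\eps/(2\lambda)$ by \eqref{eq:ell}. Put $Q=\ell I+A_k^*A_k$ and $x=x_Q(z)$. By Lemma \ref{lem:mp} and $\operatorname{Var}_z\Lambda_Q=O(n)$, we have $\Lambda_Q(z)\ge\lambda n/2$ and $\|z\|^2\le2n$ with probability $1-o(1)$. Since $\|A_kx\|^2\le\Lambda_Q(z)\le\|z\|\|x\|$, on this event
\begin{equation}\label{eq:near}
\|x\|^2\ge\lambda^2n/8,\qquad\|A_kx\|^2\le4\|x\|^2/\lambda.
\end{equation}
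Both $x$ and the event are symmetric in the $k$ rows. By exchangeability, the integral of $\|\Phi x\|^2/\|x\|^2$ over the event is at most $4n/(k\lambda)\le8/(\eps\lambda)$. For large $\lambda$, Markov's inequality contradicts the choice of $\xi$. This completes the proof of Theorem \ref{th:main}.
\end{IEEEproof}

\section{Irreducible representations}\label{sect:irr}

Theorem \ref{th:main}(b) rules out stable recovery. To rule out recovery from exact data, we need a vector in the kernel of $\Phi$. The obstacle is that two rows could be nearly proportional. For irreducible representations, the group structure makes this unlikely. Let
\[
\ell_\pi(g)=\min_{|t|=1}n^{-1/2}\|\pi(g)-tI\|_F=\sqrt{2-2|\tr\pi(g)|/n}.
\]
This function is symmetric, subadditive and invariant under conjugation.

\begin{lemma}\label{lem:gap}
If $\pi$ is irreducible and $0<r\le1/4$, then $\Prob_g(0<\ell_\pi(g)\le r)\le32r/n^2$.
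\end{lemma}
\begin{IEEEproof}
Put $G_r=\{\ell_\pi\le r\}$. As $\E_g|\tr\pi(g)|^2=1$, we have $\Prob_g(G_1)\le4/n^2$. We may assume that $\pi$ is not scalar on the normal subgroup $N$ generated by $G_r$. By Clifford's theorem, $\pi|_N$ has $t$ inequivalent constituents of a common degree $d$ and a common multiplicity $\mu$, where $td\ge2$. The mean of $|\tr\pi|^2$ over $N$ is thus $t\mu^2=n^2/(td^2)\le n^2/2$. So some $h\in N$ has $\ell_\pi(h)>3/4$.

Write $h$ as a product of elements of $G_r$. For each integer $0\le j\le1/(8r)$, some partial product $h_j$ satisfies $4jr\le\ell_\pi(h_j)\le(4j+1)r$. The sets $h_jG_r$ are disjoint and lie in $G_1$. Hence $\Prob_g(G_r)\le8r\,\Prob_g(G_1)$.
\end{IEEEproof}

\begin{proposition}\label{prop:kernel}
Let $\eps\in(0,1)$, let $\pi$ be irreducible of degree $n\ge n_0(\eps)$, and let $\Phi$ be as in Definition \ref{def:phi}. Let $K$ be a deterministic closed convex cone with $1\le m\le\sd(K)-\eps n$. Then, with probability at least $1-\eps$, some unit vector in $K$ has distance at most $\eps$ from $\ker\Phi$.
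\end{proposition}
\begin{IEEEproof}
As before, take a sequence of counterexamples with $n\to\infty$, and fix vectors $\xi$ that satisfy \eqref{eq:regular} and have violation probability at least $\eps/2$. We may also require
\begin{equation}\label{eq:extra}
q\le\log^3n,\qquad\big|\|\xi\|^2-n\big|\le n^{0.6},\qquad
\Prob_g\big(|\xi^*\pi(g)\xi-\tr\pi(g)|>n^{0.6}\big)\le n^{-3}.
\end{equation}
Indeed, these conditions hold with probability $1-o(1)$ by Lemma \ref{lem:q}, Bernstein's inequality in an eigenbasis of $\pi(g)$, and Markov's inequality. Take $k$, $\lambda$ and $x$ from the proof of Theorem \ref{th:main}(b). Each event below has probability $1-o(1)$ and is symmetric in the $k$ rows.

Let $B$ be the set of $l\le k$ for which $a_l$ has squared distance less than $\eps/4$ from the span of the other $k-1$ vectors. That span has codimension at least $\eps n/2$. Applying \eqref{eq:q} to the projection onto its complement gives $\Prob(l\in B)\le16q/(\eps^2n)$. So we may assume $|B|\le\log^4n$.

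Put $\Gamma_{lj}=|\tr\pi(\omega_l^{-1}\omega_j)|/n$. For $j\ne l$ we have $\Prob(\Gamma_{lj}>n^{-0.1})\le n^{-1.8}$, and for fixed $l$ these events are independent. A union bound over triples lets us assume that each $l$ has at most one such $j$. By Lemma \ref{lem:gap} with $r=1/\log n$, we may assume that each $\Gamma_{lj}$ equals $1$ or is at most $1-1/(2\log^2n)$. By \eqref{eq:extra}, we may assume that $|a_l^*a_j|$ differs from $\Gamma_{lj}$ by at most $n^{-0.4}$ for all $l,j$.

If $\Gamma_{lj}=1$, then $a_l$ and $a_j$ are proportional. After such repetitions are discarded, Gershgorin's theorem shows that the Gram matrix of $(a_l)_{l\in B}$ has smallest eigenvalue at least $1/(4\log^2n)$.

Let $x^{(l)}$ be the maximizer for $Q-a_la_l^*$, which is independent of $a_l$. Adding the optimality inequalities of $x$ and $x^{(l)}$ gives $|a_l^*x|\le|a_l^*x^{(l)}|$. By \eqref{eq:four}, we may therefore assume $\max_l|a_l^*x|\le n^{1/4}\log n$. For $J\subset\{1,\dots,k\}$, let $P_J$ be the projection onto $\spn\{a_l\mid l\in J\}$. The preceding bounds give $\|P_Bx\|\le2n^{1/4}\log^4n$. The matrix Chernoff bound \cite[Theorem 5.1.1]{tropp} lets us assume $\|A_k\|^2\lesssim\log n$, because $\|a_l\|^2\le2$ and $\|\E A_k^*A_k\|\le2$. In view of \eqref{eq:near}, the vector $y=(x-P_Bx)/\|x\|$ satisfies
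\[
\big\|y-x/\|x\|\big\|=o(1),\qquad\|A_ky\|\le3/\sqrt\lambda,\qquad a_l^*y=0\quad(l\in B).
\]

Finally we delete rows at random, an argument related to the pinning lemma \cite{montanari}. Put $p(J)=\|P_Jy\|^2\le1$, and write $P_Jy=\sum_{l\in J}c_la_l$. For $l\in J\setminus B$,
\[
p(J)-p(J\setminus\{l\})=|c_l|^2\|a_l-P_{J\setminus\{l\}}a_l\|^2\ge\eps|c_l|^2/4.
\]
On the other hand, $p(J)=\sum_{l\in J\setminus B}c_l\,y^*a_l$. By Cauchy--Schwarz,
\[
\sum_{l\in J}\big(p(J)-p(J\setminus\{l\})\big)\ge\frac{\eps\lambda}{36}\,p(J)^2.
\]
Let $p_j$ be the average of $p(J)$ over $|J|=j$. Jensen's inequality gives $p_j-p_{j-1}\ge\eps\lambda p_j^2/(36n)$. Summing over $m<j\le k$ yields $1\ge\eps^2\lambda p_m^2/144$. By exchangeability, the integral of $\dist^2(y,\ker\Phi)=p(\{1,\dots,m\})$ over the intersection of our events is at most $12/(\eps\sqrt\lambda)$. For large $\lambda$, Markov's inequality gives a contradiction.
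\end{IEEEproof}

The complex Donoho--Tanner curve is
\[
\psi(\rho)=\inf_{t\ge0}\Big(\rho(1+t^2)+(1-\rho)\int_t^\infty2(r-t)e^{-r^2}\,\mathrm dr\Big).
\]

\begin{theorem}\label{th:bp}
Let $\eps\in(0,1)$, let $\pi$ be irreducible of degree $n\ge n_1(\eps)$, and let $\Phi$ be as in Definition \ref{def:phi}. Fix an orthonormal basis, and let $\|\cdot\|_1$ be the $\ell_1$-norm in this basis. Fix a vector $x$ with exactly $s\ge1$ nonzero coefficients, and consider the program
\[
\min\|x'\|_1\quad\text{subject to}\quad\Phi x'=\Phi x.
\]
If $m\ge(\psi(s/n)+\eps)n$, then $x$ is its only solution with probability at least $1-\eps$. If $1\le m\le(\psi(s/n)-\eps)n$, then $x$ is not a solution with probability at least $1-\eps$.
\end{theorem}
\begin{IEEEproof}
We use coordinates in the given basis. Let $v$ be the vector of complex signs of $x$, and let $S$ be its support. The directional derivative of the norm at $x$ is
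\[
p(h)=\re v^*h+\|h_{S^c}\|_1,
\]
which is convex and $\sqrt n$-Lipschitz. The closed descent cone is $K=\{p\le0\}$. The error bound \cite[Theorem 4.3]{almt}, applied at $v$, gives
\[
0\le n\psi(s/n)-\sd(K)\le\sqrt{n/s}.
\]
The first claim follows from Theorem \ref{th:main}(a), applied to the first $\min\{m,2n\}$ rows.

For the second claim, note that $\psi(\rho)\to0$ as $\rho\to0$. Hence $s\ge\rho_0n$ with $\rho_0=\rho_0(\eps)>0$. Put $t=\eps/16$ and
\[
K'=\{h\mid p(h)\le-t\sqrt s\,\|h\|\}.
\]
If $h\in K$, then $h-2t\|h\|v/\sqrt s\in K'$. Taking $h=\Pi_Kz$ gives $\dist(z,K')\le\dist(z,K)+2t\|z\|$. Both distances are at most $\|z\|$, so $\sd(K')\ge\sd(K)-4tn\ge m+\eps n/2$ for large $n$. Apply Proposition \ref{prop:kernel} to $K'$ with accuracy $t\sqrt{\rho_0}/2$. It provides $h\in\ker\Phi$ with $p(h)\le-t\sqrt s/2<0$, so $x$ is not a minimizer.
\end{IEEEproof}

Theorem \ref{th:bp} applies, for instance, to the time-frequency shifts on $\C^n$, which form an irreducible projective representation of $\Z_n\times\Z_n$. It thus gives the threshold for random samples of a short-time Fourier transform whose window is complex white noise, in every sparsity basis.

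\section{The constants $\kappa_\pi$ and $\kappa_\pi^*$}\label{sect:const}

Consider a sequence of representations with $n\to\infty$. We say that it \emph{has the Gaussian phase transition} if, for every $\eps\in(0,1)$, there is $c>0$ such that statements (a) and (b) of Theorem \ref{th:main} eventually hold for all closed convex cones $K\ne\{0\}$ and all $1\le m\le2n$. By that theorem, $\kappa_\pi^*\to0$ is sufficient. We now show that little is lost in this condition.

\begin{proposition}\label{prop:converse}
If a sequence of representations has the Gaussian phase transition, then $\kappa_\pi\to0$ and $\kappa_\pi^*$ is bounded.
\end{proposition}
\begin{IEEEproof}
Suppose that, along a subsequence, a constituent $\tau$ of degree $d$ has multiplicity at least $\kappa_0d$, where $\kappa_0\in(0,1]$. Select $k=\lceil\kappa_0d/4\rceil$ copies of $\tau$. Let $\xi_1,\dots,\xi_k\in\C^d$ be the components of $\xi$ in these copies, and let $v_l$ be the first basis vector of the $l$th copy. Let $V$ be the orthogonal complement of the $k$ copies. Since $\kappa_0d^2\le n$, we have $k=o(n)$, and $\dim V\ge n/2$ for large $n$.

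Let $\xi_1^\perp=\xi_1+\sum_{l\ge2}c_l\xi_l$ be the part of $\xi_1$ orthogonal to $\xi_2,\dots,\xi_k$. Its direction is uniform, and its squared norm has the Gamma distribution of shape $d-k+1$. Rescale it to $\zeta=\xi_1^\perp/r$, where $\|\zeta\|^2$ is an independent Gamma variable of shape $d$. Then $\zeta$ is standard Gaussian and independent of the component of $\xi$ in $V$. There is $b=b(\kappa_0)\in(0,1)$ with $\Prob(r\le1-b)\ge b$. For large $d$ this follows from the law of large numbers, and for each remaining $d$ from positivity of the densities.

Define
\[
K_\theta=\{tv_1+x'\mid t\ge0,\ x'\in V,\ \|x'\|\le\theta t\},\qquad
K'=K_{1-b}+\spn\{v_2,\dots,v_k\}.
\]
By \cite[Proposition 3.4]{almt}, $\sd(K_\theta)=\frac{\theta^2}{1+\theta^2}\dim V+o(n)$. So there are a fixed $\eps_0\in(0,b/4]$ and integers $m$ with
\[
\sd(K')+\eps_0n\le m\le\sd(K_1)-\eps_0n.
\]
Let $\widetilde\Phi$ be $\Phi$ with $\xi_1$ replaced by $\zeta$. Then $\sigma(\widetilde\Phi,K_1)$ has the law of $\sigma(\Phi,K_1)$, and
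\[
\widetilde\Phi(tv_1+x')=\Phi\Big(\frac tr\Big(v_1+\sum_{l\ge2}\overline{c_l}\,v_l\Big)+x'\Big).
\]
Hence $\sigma(\Phi,K')\le\sigma(\widetilde\Phi,K_1)$ whenever $r\le1-b$. Statement (a) with $\eps_0$ gives $\Prob(\sigma(\Phi,K')<c)\le b/4$ for some $c>0$. Statement (b) for $K_1$, with $\eps<\min\{c,\eps_0\}$, shows that the same probability is at least $3b/4$. This contradiction proves $\kappa_\pi\to0$.

If $\kappa_\pi^*$ is unbounded, there are now indices $i$ with $(\log i)/d_i\to\infty$ along a subsequence. Fix $t\in(0,1)$. For each $j\le i$, independently, the first column of $\Xi_j$ has squared norm at most $td_j$ with probability at least $(t/e)^{d_i}$. By \eqref{eq:cov}, with probability $1-o(1)$ there is a unit vector $x$, depending only on $\xi$, with $\E[\|\Phi x\|^2\mid\xi]=x^*\Sigma x\le t$. Since $t$ is arbitrary, (a) fails for $K=\C^n$ and $m=2n$.
\end{IEEEproof}

\begin{remark}
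If $R$ is bounded, or more generally bounded by a fixed power of $2d_1$, then $\kappa_\pi\to0$ implies $\kappa_\pi^*\to0$. For such sequences, the Gaussian phase transition holds if and only if $\kappa_\pi\to0$. For example, $\mu$ copies of an irreducible representation of degree $d$ have it exactly when $\mu=o(d)$.
\end{remark}

The two examples of \cite{fg}, the left regular representation and the permutation representation of the affine group on $\C^p$, both have $\kappa_\pi=1$. By Proposition \ref{prop:converse}, neither has the Gaussian threshold for all cones. This does not decide their threshold for a particular cone, such as that of basis pursuit in the standard basis. For the affine group the constants are the only obstruction: the functions of mean zero form an irreducible representation of degree $p-1$, to which Theorems \ref{th:main} and \ref{th:bp} apply.

Our results locate the threshold up to $o(n)$, so they do not give its leading constant when $\sd(K)=o(n)$. They also leave open the sequences with $\kappa_\pi\to0$ for which $\max_i(\log i)/d_i$ is bounded but does not tend to zero.

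\end{document}
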